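\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\mathbb{P}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Seff}{S_{\mathrm{eff}}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CI}{\mathcal{I}}

\title{Estimation in the Proportional Likelihood Ratio Model with a General Response: A Sharp Moment Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goldberg \& Gorfine (2019) proved that a family of Z-estimators in the proportional likelihood ratio model is asymptotically normal for a finitely supported response and bounded covariates. They conjectured that the response may have any distribution. We prove the conjecture under polynomial moment conditions, allowing unbounded covariates as well, and disprove it in general. Let $X$ and $Y$ have finite moments of orders $r$ and $s$, and let $\kappa=1/r+1/s$. Asymptotic normality holds in any dimension if $\kappa<1/2$, and for a single covariate with nonzero effect if $\kappa<2$. The maximum likelihood estimator belongs to the family and is efficient in both cases. The constant $2$ is sharp: beyond it, the worst-case rate has exponent $2/(2+\kappa)$. For one bounded covariate, the critical moment of the response is therefore of order one half.
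\end{abstract}

\section{Introduction}\label{sec:intro}
The proportional likelihood ratio model of \citet{LT} links a real response $Y$ to a covariate $X\in\R^q$ by exponentially tilting an unspecified baseline distribution $G_0$. The law of $(X,Y)$ is
\begin{align}\label{eq:model}
\pi(dx,dy)=\frac{\exp(\beta_0^Txy)\,G_0(dy)}{\int\exp(\beta_0^Txw)\,G_0(dw)}\,\mu(dx)\,,
\end{align}
where the covariate distribution $\mu$ is also unspecified. This is a special case of the odds ratio model studied by \citet{Chen} and \citet{TRR}. The pairwise likelihood of \citet{LQ} and \citet{Chan} estimates $\beta_0$ without estimating $G_0$, at some loss of efficiency. Maximum likelihood was studied by \citet{LT} and, in a mean parametrization, by \citet{Huang}. To our knowledge, its asymptotic theory has been developed only for bounded data.

\citet{GG} associated estimators of $\beta_0$ and $G_0$ with every function $a(x,y)$. Their main theorem gives consistency and asymptotic normality when $Y$ takes finitely many values and $X$ is bounded. They conjectured that it remains true for a general response, and identified the implicit definition of the profile estimator of $G_0$ as the obstacle.

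That profile estimator solves a matrix scaling problem or, equivalently, an entropic optimal transport problem; see \citet{DG} for this point of view in matching models. For two independent samples, Gaussian limits for entropic couplings were obtained by \citet{GLN} on compact sets and by \citet{GH} for all bounded costs. The latter authors note that their argument needs bounded potentials and a spectral gap. \citet{GM} obtain parametric rates when one marginal is discrete and the other is sub-Gaussian. Closest to our problem, \citet{DLP} prove a central limit theorem for a Gibbs random permutation centred at the corresponding scaled matrix. Their limiting variance has the same form as ours, and their costs are uniformly bounded.

We make two contributions. The first, Theorem~\ref{thm:main}, extends the theorem of \citet{GG} to responses and covariates of any type, both possibly unbounded, under polynomial moment conditions. It covers every bounded measurable $a$ as well as maximum likelihood, and requires neither exponential moments nor a spectral gap. The second, Theorem~\ref{thm:sharp}, shows that the conjecture is false without a tail condition. For a single covariate with nonzero effect, it also determines the worst-case rate exponent under every polynomial moment assumption. The failure is an incidental parameter bias in the sense of \citet{NS}: heavy tails can split the sample into many small strata.

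\section{Semi-parametric Analysis}\label{sec:theory}
Let $\nu$ be the law of $Y$, let $T=\beta_0^TX$, and write $m(a)=\int a\,dm$. We denote by $w^{[M]}$ the value $w$ clipped to $[-M,M]$. The following assumption is in force throughout.
\begin{itemize}
\item[(A1)] $\|X\|_r$ and $\|Y\|_s$ are finite for some $r,s\in(0,\infty]$, where $\|Y\|_s=(E|Y|^s)^{1/s}$ and $\|Y\|_\infty$ is the essential supremum of $|Y|$. The response is nondegenerate and $X$ is not concentrated on a hyperplane. We set $\kappa=1/r+1/s$.
\end{itemize}
Write $\pi=e^{\beta_0^Txy}\alpha(dx)G_0(dy)$, where the measure $\alpha$ is finite on bounded sets. The log-density of $\pi$ with respect to $\mu\otimes\nu$ is
\[
\lambda(t,y)=ty-\log\int e^{tw}G_0(dw)-\log\int e^{\beta_0^Tx'y}\alpha(dx')
\]
evaluated at $t=\beta_0^Tx$. It is concave in each of $t$ and $y$.

Call a function \emph{additive} if it has the form $f(x)+g(y)$. Let $\CA$ be the closure in $L^2(\pi)$ of the additive functions with $f$ and $g$ bounded. Its mean-zero part is the nuisance tangent space \citep[Lemma~1]{GG}. We write $\tilde a$ for the coordinatewise projection of $a$ on $\CA^\perp$. \citet{GG} compute this projection by a Neumann series, arguing that $h\mapsto E[E\{h(Y)\mid X\}\mid Y]$ is a strict contraction on mean-zero functions. For unbounded $Y$ this operator can have norm one (see Section~\ref{sec:heavy}). We use instead a dense subspace of $\CA^\perp$, which is a local version of the representation of \citet{TRR}. Let $\CD$ be the span of the functions
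\begin{align}\label{eq:b}
b(x,y)=u(x)v(y)e^{-\beta_0^Txy},\qquad \alpha(u)=G_0(v)=0,
\end{align}
where $u$ and $v$ are bounded and have bounded supports.

\begin{lemma}\label{lem:dense}
The space $\CA$ consists of all additive functions in $L^2(\pi)$, and $\CD$ is dense in $\CA^\perp$.
\end{lemma}
\begin{proof}
By Fubini's theorem, $\pi(bh)=0$ for $b\in\CD$ and every locally integrable additive $h$. Hence $\CA\subset\CD^\perp$. Let $h\in\CD^\perp$, and fix bounded sets $I$ and $J$ of positive measure. Take for $u$ and $v$ indicators of bounded sets, centred by multiples of $1_I$ and $1_J$. This gives $h(x,y)=h(x,J)+h(I,y)-h(I,J)$ almost everywhere, where a set argument denotes an average under $\alpha$ or $G_0$. Thus $h$ is additive. Finally, if $f+g\in L^2(\pi)$, then $|f^{[M]}+g^{[M]}|\le|f+g|$, and dominated convergence gives $f+g\in\CA$.
\end{proof}

Let $\Pi$ be any law whose density $f$ with respect to the product of its marginals is $\exp(\beta^Txy+\text{additive})$. If $|\beta^T(x-x')(y-y')|\le M$ on a rectangle $\Omega$, then $f(x,y)f(x',y')\le e^Mf(x,y')f(x',y)$ there. Integration over $(x',y')\in\Omega$ yields
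\begin{align}\label{eq:density}
f\le e^M/\Pi(\Omega)\quad\text{on }\Omega .
\end{align}

\begin{lemma}\label{lem:tails}
For such a law, $\Pi(|\log f|>u)\le Ce^{-u/(1+\kappa)}$ for $u\ge0$, where $C$ depends only on an upper bound for $\|\beta^TX\|_r\|Y\|_s$ under $\Pi$.
\end{lemma}
\begin{proof}
Clearly $\Pi(\log f<-u)\le e^{-u}$. For $v\ge1$, the rectangle $|\beta^Tx|\le\|\beta^TX\|_rv^{1/r}$, $|y|\le\|Y\|_sv^{1/s}$ has probability at least $1-2/v$. It splits into at most $Cv^\kappa$ strips on which \eqref{eq:density} holds with $M=1$. Hence $\Pi(\log f>u)\le2/v+Cv^\kappa e^{1-u}$. Take $v=e^{u/(1+\kappa)}$.
\end{proof}

Suppose that
\begin{align}\label{eq:cases}
\kappa\le1/2,\qquad\text{or}\qquad q=1\text{ and }\beta_0\ne0 .
\end{align}
Then $xy$ differs by an additive function from some $\xi\in L^2(\pi)$. In the first case take $\xi=xy$, by H\"older's inequality, and in the second take $\xi=\lambda/\beta_0$, by Lemma~\ref{lem:tails}. The efficient score is $\Seff=\tilde\xi$, and $E(b\,\Seff)=E(b\,XY)$ for $b\in\CD$. The information $\CI=E(\Seff\Seff^T)$ is nonsingular, because under (A1) the function $h^Txy$ is additive only for $h=0$.

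\section{Estimation}\label{sec:est}
Let $(X_i,Y_i)$, $i\le n$, be a sample from $\pi$. Denote its empirical law by $\ep_n$ and its empirical marginals by $\mu_n$ and $\nu_n$, and let $\Gn=n^{1/2}(\ep_n-\pi)$. For fixed $\beta$, let $\widehat G_\beta$ maximize the likelihood over distributions on the observed responses. Given $a:\R^q\times\R\to\R^q$, \citet{GG} set
\begin{gather*}
\widehat S_a(x)=\int a(x,y)e^{\beta^Txy}\widehat G_\beta(dy),\qquad
\widehat U_a(y)=\int\frac{a(x,y)e^{\beta^Txy}}{\widehat S_1(x)}\mu_n(dx),\\
\widehat V_a(x)=\frac1{\widehat S_1(x)}\int\frac{\widehat U_a(y)}{\widehat U_1(y)}e^{\beta^Txy}\widehat G_\beta(dy).
\end{gather*}
Their estimator $\widehat\beta$ is a root of
\[
\Psi_n(\beta)=\ep_n\big(a-\widehat S_a/\widehat S_1-\widehat U_a/\widehat U_1+\widehat V_a\big),
\]
and $\widehat G=\widehat G_{\widehat\beta}$. Let $P(\beta)$ be the unique doubly stochastic matrix obtained by rescaling the rows and columns of $\{\exp(\beta^TX_iY_j)\}$ \citep{Sinkhorn}. Then $\pi_{n,\beta}=n^{-1}\sum_{i,j}P_{ij}(\beta)\delta_{(X_i,Y_j)}$ is a coupling of $\mu_n$ and $\nu_n$.

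\begin{lemma}\label{lem:scaling}
The measure $e^{-\beta^Txy}\pi_{n,\beta}$ is a product measure with second factor $\widehat G_\beta$, and $\Psi_n(\beta)=\ep_n(a)-\pi_{n,\beta}(a)$. For $a=xy$, $n\Psi_n$ is the gradient of the profile log-likelihood.
\end{lemma}
\begin{proof}
Consider the measure $e^{\beta^Txy}\mu_n(dx)\widehat G_\beta(dy)/\widehat S_1(x)$. Its first marginal is $\mu_n$, and the likelihood equations for the jumps of $\widehat G_\beta$ say that its second marginal is $\nu_n$. It therefore equals $\pi_{n,\beta}$. Under this law, $\widehat S_a/\widehat S_1$, $\widehat U_a/\widehat U_1$ and $\widehat V_a$ are $E(a\mid X)$, $E(a\mid Y)$ and $E\{E(a\mid Y)\mid X\}$. Each depends on one variable only, so each has $\ep_n$-mean $\pi_{n,\beta}(a)$. The last assertion follows from the envelope theorem.
\end{proof}

Thus the choice $a=xy$ gives exactly the maximum likelihood estimator, as \citet{GG} observed in their simulations. Write $\pi_n=\pi_{n,\beta_0}$ and
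\[
F_n(a)=n(\ep_n-\pi_n)(a).
\]
This functional vanishes on additive functions. Our main tool, proved in the Appendix, is that it obeys the moment bound of an empirical process, up to a bias term.

\begin{prop}\label{prop:moment}
(a) Let $\rho>\kappa/(2+\kappa)$ and $p\ge2$. For all $n$ and all bounded measurable real $a$,
\[
\|F_n(a)\|_p\le C\big\{n^{1/2}\pi(a^2)^{1/2}+n^\rho\sup|a|\big\}.
\]
(b) Let $\kappa\le1/2$ and $\rho>0$. If $a=u(x)v(y)$, with $u$ and $v$ bounded and $v$ monotone, then
\[
\|F_n(a)\|_2\le C\big\{n^{1/2}\|u(X)\|_r\|v(Y)\|_s+n^\rho\sup|u|\sup|v|\big\}.
\]
The constants do not depend on $n$ or $a$.
\end{prop}

\section{Asymptotic Results -- the general setting}\label{sec:asym}
We use Theorems~1.3 and~1.4 of \citet{GNB}, applied to the cost $(\beta^Tx-y)^2/2$. They state that any two marginals have a unique coupling with density $\exp(\beta^Txy+\text{additive})$, and that this coupling is weakly continuous jointly in $\beta$ and the marginals. Let $\pi_\beta$ be this coupling for $\mu$ and $\nu$, so that $\pi_{\beta_0}=\pi$. By the computation in Lemma~\ref{lem:scaling}, the population estimating function is $\Psi(\beta)=\pi(a)-\pi_\beta(a)$. Consider the following assumptions.
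\begin{itemize}
\item[(A2)] One of two alternatives holds. In the first, $a$ is bounded and measurable, $\beta_0$ is an interior point of a compact set $\CB$ and is the only zero of $\Psi$ in $\CB$, the derivative of $\Psi$ at $\beta_0$ is invertible, and $\widehat\beta$ is any root of $\Psi_n$ in $\CB$. In the second, $a=xy$ and $\widehat\beta$ is the maximum likelihood estimator over $\R^q$.
\item[(A3)] Either $Y$ is bounded above or $\pr(T\ge0)>0$. Either $Y$ is bounded below or $\pr(T\le0)>0$.
\end{itemize}
The first alternative in (A2) is the assumption of \citet{GG}. Assumption (A3) is used only for $\widehat G$, and rules out estimating an unbounded tail of $G_0$ by extrapolation. It holds if $Y$ is bounded or if $X$ has mean zero. Let $D_a=E(\tilde a\,\Seff^T)$, with the convention that $\tilde a=\Seff$ for $a=xy$.

\begin{thm}\label{thm:main}
Assume (A1), (A2) and one of
\[
\text{(i) }\ \kappa<1/2;\qquad\qquad\text{(ii) }\ q=1,\ \beta_0\ne0\text{ and }\kappa<2 .
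\]
Then $\widehat\beta$ exists with probability tending to one, and
\begin{align}\label{eq:linear}
n^{1/2}(\widehat\beta-\beta_0)=D_a^{-1}\Gn(\tilde a)+o_p(1).
\end{align}
In particular, the maximum likelihood estimator has the efficient influence function $\CI^{-1}\Seff$. If (A3) also holds, then $n^{1/2}(\widehat\beta-\beta_0,\widehat G-G_0)$ converges weakly in $\R^q\times\ell^\infty(\R)$ to a tight mean-zero Gaussian limit. For bounded $a$, the value $\kappa=1/2$ is allowed in (i).
\end{thm}

The theorem of \citet{GG} is contained in the case $\kappa=0$. Their complete-data simulation settings, in which both $X$ and $Y$ are unbounded, satisfy (i) and (A3). For bounded $X$, condition (i) asks for slightly more than $EY^2<\infty$, which at $\beta_0=0$ is necessary for finite information. Condition (ii) holds if $X$ and $Y$ have moments of order $1+\eps$, or if $X$ is bounded and $E|Y|^{1/2+\eps}<\infty$.

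\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part 1: Uniform convergence and consistency.} We show that for bounded measurable $a$ and compact $\CB$,
\begin{align}\label{eq:lln}
\sup_{\beta\in\CB}|\pi_{n,\beta}(a)-\pi_\beta(a)|\to0\quad\text{almost surely},
\end{align}
and that $\pi_\beta(a)$ is continuous in $\beta$. For continuous $a$, both claims follow from the continuity result quoted above. In general, choose a bounded rectangle $\Omega$ whose two sides have marginal probabilities close to one. By \eqref{eq:density}, eventually $\pi_{n,\beta}\le C\mu_n\otimes\nu_n$ and $\pi_\beta\le C\mu\otimes\nu$ on $\Omega$, uniformly over $\CB$. Approximate $a$ in $L^1(\mu\otimes\nu)$ by a continuous $a'$ with the same bound, and apply the strong law for V-statistics to $(\mu_n\otimes\nu_n)(|a-a'|)$. This proves both claims. Under the first alternative in (A2), every sequence of roots in $\CB$ is therefore consistent.

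\textbf{Part 2: The derivative.} This part uses only \eqref{eq:cases}. Let $\xi_{n,\beta}$ be the residual of $xy$ after projection on the additive functions in $L^2(\pi_{n,\beta})$. The $\beta$-derivative of $\log P(\beta)$ equals $xy$ plus an additive function. It is orthogonal to all additive functions, because the marginals do not depend on $\beta$. Hence
\[
\partial_\beta\pi_{n,\beta}(a)=\pi_{n,\beta}(a\,\xi_{n,\beta}^T).
\]
On a fixed neighbourhood of $\beta_0$ we have, uniformly in $\beta$,
\begin{align}\label{eq:info}
\CI_n(\beta)\equiv\pi_{n,\beta}(\xi_{n,\beta}\xi_{n,\beta}^T)=O_p(1).
\end{align}
For $\kappa\le1/2$, this is H\"older's inequality for $\pi_{n,\beta}(|xy|^2)$. For $q=1$, $\beta\xi_{n,\beta}$ is the residual of the log-density of $\pi_{n,\beta}$, and Lemma~\ref{lem:tails} applies to $\Pi=\pi_{n,\beta}$.

We claim that for bounded $a$ and any random $\beta_n\to\beta_0$,
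\begin{align}\label{eq:deriv}
\pi_{n,\beta_n}(a\,\xi_{n,\beta_n}^T)\to D_a\quad\text{in probability}.
\end{align}
Both sides vanish for additive $a$. By Lemma~\ref{lem:dense}, \eqref{eq:lln}, \eqref{eq:info} and the Cauchy--Schwarz inequality, it suffices to treat $a=b$ as in \eqref{eq:b}. Let $I$ and $J$ be bounded sets of positive measure containing the supports of $u$ and $v$, and put
\[
b_n=(u-c_n1_I)(v-c_n'1_J)e^{-\beta_n^Txy}.
\]
Here $c_n$ and $c_n'$ centre the two factors under the product measure $e^{-\beta_n^Txy}\pi_{n,\beta_n}$. They tend to zero by \eqref{eq:lln}, so $b_n\to b$ uniformly. Since $b_n$ is orthogonal to the additive functions under $\pi_{n,\beta_n}$,
\[
\pi_{n,\beta_n}(b\,\xi_{n,\beta_n})=\pi_{n,\beta_n}(b_n\,xy)+o_p(1)\to E(b\,XY)=E(b\,\Seff).
\]
This proves \eqref{eq:deriv}. Consequently, uniformly on any shrinking neighbourhood of $\beta_0$,
\begin{align}\label{eq:taylor}
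\Psi_n(\beta)=n^{-1}F_n(a)-\{D_a+o_p(1)\}(\beta-\beta_0).
\end{align}
Together with \eqref{eq:lln}, applied along neighbourhoods that shrink slowly, this shows that $\Psi$ has derivative $-D_a$ at $\beta_0$. Thus $D_a$ is invertible under (A2).

\textbf{Part 3: Normality for bounded $a$.} Since $\kappa<2$, we may take $\rho<1/2$ in Proposition~\ref{prop:moment}(a). We claim that
\begin{align}\label{eq:score}
n^{-1/2}F_n(a)=\Gn(\tilde a)+o_p(1).
\end{align}
The proposition gives $\limsup_n\|n^{-1/2}F_n(a)\|_2\le C\pi(a^2)^{1/2}$ for bounded real $a$. So it again suffices to treat $b$ as in \eqref{eq:b}. With $k=e^{-\beta_0^Txy}$, the product structure gives
\[
\pi_n(b)\,\pi_n(1_I1_Jk)=\pi_n(u1_Jk)\,\pi_n(1_Ivk).
\]
The two functions on the right are bounded and have $\pi$-mean zero, so each factor is $O_p(n^{-1/2})$ by the proposition. Also, $\pi_n(1_I1_Jk)$ has a positive limit. Hence $\pi_n(b)=O_p(n^{-1})$, which proves \eqref{eq:score}. By \eqref{eq:taylor} and Brouwer's theorem, a root exists with probability tending to one. By Part~1, \eqref{eq:taylor} and \eqref{eq:score}, every root in $\CB$ satisfies \eqref{eq:linear}.

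\textbf{Part 4: Maximum likelihood.} Under (i), work with one coordinate of $x$ and write
\[
xy-x^{[M]}y^{[M]}=(x-x^{[M]})y+x^{[M]}(y-y^{[M]}).
\]
Choose $\eps>0$ with $(1+\eps)\kappa+\eps<1/2$. With probability tending to one, all $|X_i|\le Cn^{(1+\eps)/r}$ and all $|Y_i|\le Cn^{(1+\eps)/s}$. The four factors on the right may then be clipped at these levels without changing $F_n$. Proposition~\ref{prop:moment}(b), with $\rho=\eps$, bounds the $L^2$ norm of the resulting contribution to $n^{-1/2}F_n$ by
\[
C\big(\|X-X^{[M]}\|_r\|Y\|_s+\|X\|_r\|Y-Y^{[M]}\|_s\big)+o(1).
\]
The first term tends to zero as $M\to\infty$. By H\"older's inequality, it also bounds asymptotically the $L^2(\pi_{n,\beta})$ norm of $xy-x^{[M]}y^{[M]}$, uniformly in $\beta$. Hence \eqref{eq:deriv} and \eqref{eq:score} extend to $a=xy$.

Now let $q=1$ and $\beta_0\ne0$, so that $xy$ may be replaced by $\lambda/\beta_0$. Lemma~\ref{lem:grid} in the Appendix gives $L=C(\log n)^C$ such that $|\lambda|\le L$ at all observations with probability tending to one, and
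\begin{align}\label{eq:grid}
\sup_{\beta/\beta_0\ge1/2}\pi_{n,\beta}\big(\lambda^41_{\{|\lambda|>L\}}\big)=o_p(n^{-1}).
\end{align}
Thus $F_n(\lambda)=F_n(\lambda^{[L]})+o_p(1)$. If $\kappa<2$, Proposition~\ref{prop:moment}(a) applied to $\lambda^{[L]}-\lambda^{[M]}$ extends \eqref{eq:score} to $\lambda$. For any $\kappa$, the same proposition and Lemma~\ref{lem:tails} give $\pi_n\{(\lambda^{[L]})^4\}=O_p(1)$. By \eqref{eq:info}, replacing $\pi_n$ with $\pi_{n,\beta}$ changes this quantity by $O_p(L^4|\beta-\beta_0|)$. With \eqref{eq:grid}, we obtain $\pi_{n,\beta}(\lambda^4)=O_p(1)$ uniformly on $|\beta-\beta_0|\le n^{-\eps}$, for every $\eps>0$. Clipping at $M$ now extends \eqref{eq:deriv} and \eqref{eq:taylor} to $a=xy$ on these neighbourhoods.

In both cases $D_a=\CI$, and there is a root satisfying \eqref{eq:linear}. The profile log-likelihood has Hessian $-n\CI_n(\beta)$. It is therefore concave, and strictly concave near this root, which is thus its unique maximizer.

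\textbf{Part 5: The baseline distribution.} Fix $J=[-M,M]$ with $\nu(J)>0$. By (A3), there is a bounded set $I$ with $\mu(I)>0$ such that one of three cases holds: $\inf_I\beta_0^Tx>0$; $Y$ is bounded above; or $\beta_0^Tx=0$ on $I$. On the support of $\mu\otimes\nu$ let
\[
k_\beta(x,y)=1_I(x)1_{\{y\ge-M\}}e^{-\beta^Txy}.
\]
The function $k=k_{\beta_0}$ is bounded. Let $h(y)$ range over the indicators of half-lines and of $\R$. By Lemma~\ref{lem:scaling}, $\pi_{n,\beta}(k_\beta h)$ is proportional to $\widehat G_\beta(h1_{[-M,\infty)})$. A mirror construction handles $(-\infty,M]$. Dividing each of the two processes by its value at $1_J$ removes the proportionality constants. Hence $\widehat G$ is a Hadamard differentiable function of them. By the delta method, it suffices to show that $\pi_{n,\widehat\beta}(k_{\widehat\beta}h)$ is asymptotically linear uniformly in $h$, with a tight limit.

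Consider first $\beta=\beta_0$. The functions $h$ are covered by $O(4^l)$ brackets of $L^2(\nu)$ size $2^{-l}$, whose ends are again such indicators. Chain over the levels $l_0\le l\le\log_2n$. By Proposition~\ref{prop:moment}(a), the maximal increments of $n^{-1/2}F_n(kh)$ at these levels have a sum with $L^p$ norm at most
\[
C\sum_l4^{l/p}\big(2^{-l}+n^{\rho-1/2}\big)\le C2^{-l_0/2}+o(1),
\]
provided that $p$ is large. Within a bracket $[h_-,h_+]$ of the finest level, $F_n(kh)$ varies by at most $Cn\nu_n(h_+-h_-)$. This is uniformly $o_p(n^{1/2})$ by Donsker's theorem. So $n^{-1/2}F_n(kh)$ is asymptotically equicontinuous. The class $\{kh\}$ is Donsker, and \eqref{eq:score} identifies the finite-dimensional limits. Therefore $n^{1/2}(\pi_n-\pi)(kh)$ converges to a tight Gaussian process, jointly with \eqref{eq:linear}.

The $\beta$-derivative of $\pi_{n,\beta}(k_\beta h)$ is $\pi_{n,\beta}\{k_\beta h(\xi_{n,\beta}-xy)\}$. Let $\beta-\beta_0=O_p(n^{-1/2})$. In the first two cases, $(1+|xy|)k_\beta$ converges uniformly to a bounded function. In the third case, either $q=1$ and $I=\{0\}$, so that $k_\beta=k$, or $EY^2<\infty$. In the latter situation $\max_j|Y_j|=o_p(n^{1/2})$, so $k_\beta=\{1+o_p(1)\}k$ uniformly on the sample grid, and $|xy|k\le C|y|$. In all cases, \eqref{eq:lln} and \eqref{eq:deriv} show that the derivative tends to $E\{kh(\Seff-XY)\}$ for each $h$. By \eqref{eq:info} it is $O_p(1)$-Lipschitz in $h\in L^2(\nu_n)$, so the convergence is uniform in $h$. The mean value theorem and \eqref{eq:linear} complete the proof.
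\end{proof}

\section{Heavy-Tailed Data}\label{sec:heavy}
The bias term in Proposition~\ref{prop:moment}(a) cannot be removed, and it determines the rate when $\kappa>2$.

\begin{thm}\label{thm:sharp}
Let $q=1$ and $\eps>0$.

(a) If (A1) and (A2) hold with $\beta_0\ne0$ and $\kappa\ge2$, then $\widehat\beta-\beta_0=O_p(n^{\eps-2/(2+\kappa)})$.

(b) For all $r,s\in(0,\infty]$ with $\kappa>2$, there is a law \eqref{eq:model} with $\beta_0=1$, satisfying (A1) and (A3), for which
\[
n^{\eps+2/(2+\kappa)}|\widehat\beta-\beta_0|\to\infty\quad\text{in probability}.
\]
This holds both for the maximum likelihood estimator and for a bounded $a$ satisfying (A2).
\end{thm}

Taking $r=\infty$, $s<1/2$ and $\eps$ small disproves the conjecture of \citet{GG}. The covariate and the function $a$ are bounded and their identifiability assumption holds, yet $n^{1/2}|\widehat\beta-\beta_0|\to\infty$. The construction embeds in \eqref{eq:model} the sparse $2\times2$ tables for which maximum likelihood is known to be biased \citep{Breslow}.

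\begin{proof}
Assertion (a) follows from Parts~1, 2 and~4 above, since Proposition~\ref{prop:moment}(a) gives $F_n(a)=O_p(n^\rho)$ for every $\rho>\kappa/(2+\kappa)$. We prove (b).

\textbf{Part 1: Construction.} Choose $\vartheta\in(2/\kappa,1)$ with $\vartheta/(1+\vartheta)<\eps+2/(2+\kappa)$. Then choose nonzero $\gamma_1<\vartheta/r$ and $\gamma_2<\vartheta/s$ with $\zeta=\gamma_1+\gamma_2-2>0$. Starting from $x_1=y_1=0$, define
\[
x_k'-x_k=x_{k+1}-x_k'=k^{\gamma_1-1},\qquad y_k'-y_k=k^{1-\gamma_1},\qquad y_{k+1}-y_k'=k^{\gamma_2-1}.
\]
The $k$th \emph{stratum} $\{x_k,x_k'\}\times\{y_k,y_k'\}$ spans a rectangle of area one, and the gap after it has area $k^\zeta$. Let $f$ be the piecewise linear function through the points $(x_k,y_k)$ and $(x_k',y_k')$. Put $W(x,y)=\int_{f^{-1}(y)}^x\{f(w)-y\}\,dw$, and set
\[
\pi\{(x,y)\}\propto l^{-1-\vartheta}e^{-W(x,y)},\qquad x\in\{x_k,x_k'\},\ y\in\{y_l,y_l'\}.
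\]
We have $0\le W\le1/2$ if $k=l$, and $W\ge\{\max(k,l)-1\}^\zeta/2$ otherwise. Thus $\pi$ can be normalized, and both marginals give index $k$ a mass of order $k^{-1-\vartheta}$. Since $x_k'=O(1+k^{\gamma_1})$ and $y_k'=O(1+k^{\gamma_2})$, (A1) holds. The function $W+xy$ is additive, so \eqref{eq:model} holds with $\beta_0=1$ and with $G_0$ the law of $Y$ given $X=0$. As $\pr(X=0)>0$, (A3) holds.

Let $a$ be either $xy$ or the indicator of $\{(x_k',y_k'):k\ge1\}$. Within each stratum the two differ by an additive function. If $D_a=0$ for the indicator, add to it a nonzero $b\in\CD$ supported on the first stratum; such a $b$ has $E(bXY)\ne0$. Then $D_a\ne0$, and (A2) holds for a small interval $\CB$.

\textbf{Part 2: Decoupling.} Let $k_n=\lceil n^\delta\rceil$ with $\delta>0$ small, and call $[0,x_{k_n}']\times[0,y_{k_n}']$ the \emph{core}. With probability tending to one, every observation lies in the core or in a later stratum, and $|a|\le n^C$ on the sample grid. By \eqref{eq:gap} in the Appendix, $P(\beta_0)$ then puts mass at most $2n^2\exp(-k_n^\zeta/2)$ outside these sets. By \eqref{eq:crude},
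\[
F_n(a)=F^{\rm core}+\sum_{k>k_n}F^{(k)}+o_p(1),
\]
where each term is the statistic $F$ computed from the observations in that set alone. The matrix for the core has at most $2k_n$ distinct rows, so the sum of its squared entries is at most $2k_n$. Apply Lemma~\ref{lem:perm} to the core observations, with $g=\pm n^{-1/2}a/\max_{\rm core}|a|$. It gives $F^{\rm core}=O_p(n^{1/2}k_n^C\log n)$, which is $o_p(n^{1/(1+\vartheta)})$ for small $\delta$.

\textbf{Part 3: The bias.} Condition on the stratum memberships and on the margins of each $2\times2$ table. Then $F^{(k)}=N_k-\widehat N_k$, where $N_k$ is the count at $(x_k',y_k')$ and $\widehat N_k$ is its fitted value. The $N_k$ are independent and noncentral hypergeometric with odds ratio $e$. For the table with the given margins and corner entry $w$, let $h(w)$ be the product of the diagonal entries minus $e$ times the product of the off-diagonal entries. The function $h$ is strictly concave, is increasing on the feasible range, and vanishes at $\widehat N_k$. A shift of the summation index gives $Eh(N_k)=0$ \citep{MH}. By Jensen's inequality, the conditional mean of $F^{(k)}$ is nonnegative. For a table with all four margins equal to one, it is
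\[
e/(1+e)-e^{1/2}/(1+e^{1/2})>0 .
\]
Each $k$ between $n^{1/(1+\vartheta)}$ and twice that value yields such a table with probability bounded away from zero. One observation changes the number of such tables by at most two, so this number has variance $O(n)$. The expected conditional variance of $\sum_kN_k$ is at most $n$. Since $1/(1+\vartheta)>1/2$, we conclude that $F_n(a)\ge cn^{1/(1+\vartheta)}$ with probability tending to one, for some $c>0$.

Hence $\Psi_n(\beta_0)\ge cn^{-\vartheta/(1+\vartheta)}$. By \eqref{eq:info}, $\Psi_n$ is $O_p(1)$-Lipschitz on a neighbourhood of $\beta_0$, and (b) follows.
\end{proof}

In this construction, the correlation of $1_{\{X\ge x_k\}}$ and $1_{\{Y\ge y_k\}}$ tends to one for every $\vartheta>0$. Taking $\vartheta$ large shows that the spectral gap can vanish even under condition (i) of Theorem~\ref{thm:main}. Our results do not decide asymptotic normality at $\kappa=2$, and do not determine the critical exponent when $q\ge2$ or $\beta_0=0$.

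\appendix
\section*{Appendix}
We prove Proposition~\ref{prop:moment} by a jackknife argument. Lemma~\ref{lem:delete} shows that deleting an observation has a bounded, local and nearly linear effect on the fitted matrix. Lemmas~\ref{lem:perm} and~\ref{lem:local} transfer averages under the fitted matrix to averages over the data.

For matrices, write $Q(a)=\sum Q_{kl}a_{kl}$ and $|Q|_1=\sum|Q_{kl}|$. Products and functions of matrices are taken entrywise, and a pair $(k,l)$ is called an \emph{edge}. We assume that $n$ is large. The letter $L$ denotes a bound of the form $C(\log n)^C$, which may change from line to line.

\subsection*{Random permutations}
The next lemma uses the random-order entropy argument of \citet{Rad}, in the form developed by \citet{CK} and \citet{AR}.

\begin{lemma}\label{lem:perm}
Let $P$ be a positive doubly stochastic matrix of size $m\le n$, and let the permutation $\sigma$ have probabilities proportional to $\prod_iP_{i\sigma(i)}$. For every real matrix $g$,
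\[
\log E\exp\sum_ig_{i\sigma(i)}\le\tfrac12P(e^{2g}-1)+C\log n\sum_{i,j}P_{ij}^2 .
\]
\end{lemma}
\begin{proof}
Let $\sigma'$ be defined like $\sigma$ with $Pe^g$ in place of $P$. Let $H$ be its entropy and $M_{ij}=\pr\{\sigma'(i)=j\}$. Then $\log\per(Pe^g)=H+M(g+\log P)$. Give the rows independent uniform marks, and reveal the values $\sigma'(i)$ in decreasing order of the marks. The chain rule and Gibbs' inequality give
\[
H\le\sum_iE\log\Big(\sum_{l\text{ unused when $i$ is reached}}M_{il}\Big/M_{i\sigma'(i)}\Big).
\]
Given $\sigma'$ and the mark $u$ of row $i$, each column other than $\sigma'(i)$ is unused with probability $u$. Moreover $\int_0^1\log\{x+u(1-x)\}\,du=-1+\chi(x)$, where
\[
\chi(x)=x\log(1/x)/(1-x)\le\min\{1,x\log(e/x)\}.
\]
With $\kl(x,p)=x\log(x/p)-x+p$, Jensen's inequality therefore yields
\[
\log\per(Pe^g)+m\le\sum_{i,j}\big\{M_{ij}g_{ij}-\kl(M_{ij},P_{ij})+M_{ij}\chi(M_{ij})\big\}.
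\]
If $x\ge e^3p$, then $x\chi(x)\le\kl(x,p)/2$. Otherwise $x\chi(x)\le Cp^2\log(e/p)$. These latter bounds sum to at most $C\log n\sum P_{ij}^2$, because entries below $n^{-2}$ contribute $O(1)$ and $\sum P_{ij}^2\ge1$. Also $xg-\kl(x,p)/2\le p(e^{2g}-1)/2$. Finally, $\per P\ge m!/m^m\ge e^{-m}$ by the van der Waerden inequality \citep{Ego,Fal}.
\end{proof}

\subsection*{Deleting one observation}
Fix $c\ge1$, and let $t_1\le\dots\le t_m$ and $y_1\le\dots\le y_m$ satisfy
\begin{align}\label{eq:range}
m\le n,\qquad(t_m-t_1)(y_m-y_1)\le n^c .
\end{align}
Put $\eta=n^{-c-10}$ and $\ell=20\log(1/\eta)$. Constants in this subsection depend only on $c$. A \emph{scaling} is a positive matrix $Q_{kl}=\alpha_k\gamma_le^{t_ky_l}$. There is exactly one with any given positive row and column sums of equal total \citep{Sinkhorn}. Let $P$ be the doubly stochastic one. Every scaling satisfies
\begin{align}\label{eq:swap}
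Q_{kl}Q_{k'l'}=Q_{kl'}Q_{k'l}\exp\{(t_{k'}-t_k)(y_{l'}-y_l)\}.
\end{align}
Summing over $(k',l')$ gives $P_{kl}\ge e^{-n^c}/n$. The two off-diagonal corners of $P$ at a rank $k$ have equal mass, so \eqref{eq:swap} also gives
\begin{align}\label{eq:gap}
\sum_{i\le k<j}P_{ij}=\sum_{j\le k<i}P_{ij}\le n\exp\{-(t_{k+1}-t_k)(y_{k+1}-y_k)/2\}.
\end{align}
View a matrix as a flow from rows to columns. The difference of two scalings has the sign of an additive matrix. It is therefore acyclic, and decomposes into paths with fewer than $2n$ edges. If the row and column sums of $Q$ and $Q'$ differ by $\delta$ in total, it follows that
\begin{align}\label{eq:crude}
|Q-Q'|_1\le n\delta .
\end{align}
By continuity this also holds when a row and a column of $Q'$ are zero.

\textbf{Blocks and cells.} Divide the ranks into consecutive \emph{blocks} as follows. The first starts at $1$, and after a block that starts at $p$, the next starts at the first $k>p$ with $(t_k-t_p)(y_k-y_p)>1$. Let $K$ be the number of blocks. Call the edge $(i,j)$ \emph{short} if
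\[
(t_k-t_i)(y_j-y_k)\le\ell\quad\text{for all }k .
\]
The ends of a short edge are at most $N_0$ blocks apart, where $1\le N_0\le L$. Indeed, if $i\le p<p'\le j$ with $p$ and $p'$ consecutive block starts, then
\[
t_{p'}-t_p>1/(y_j-y_p)\ge\max\{(t_p-t_i)/\ell,\ 1/(y_m-y_1)\}.
\]
Thus $(t_p-t_i)(y_m-y_1)$ exceeds one after the first step, then grows by a factor $1+1/\ell$ at each step, and never exceeds $n^c$. The case $i>j$ is symmetric.

A \emph{cell} is a product of a set of rows and a set of columns on which the ranges of $t$ and $y$ have product at most one. The short edges between two given blocks lie in at most $L$ disjoint cells. For equal blocks one cell suffices. If the row block comes first, let $k$ start the column block. The rows with $t_k-t_i\le1/(y_m-y_1)$ give one cell. The others fall into $O(\log n)$ dyadic classes $h<t_k-t_i\le2h$. Within a class, short edges have $y_j-y_k\le\ell/h$, so they lie in $\ell+1$ cells. The remaining case is symmetric.

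Fix such cells for all pairs of blocks at distance at most $N_0$, and call their edges \emph{covered}. On a cell, every scaling lies between a positive rank-one matrix and $e$ times that matrix. By \eqref{eq:density}, each cell contributes at most $e$ to $\sum P_{ij}^2$. Uncovered edges are negligible, by Part~1 of the next proof, and so
\begin{align}\label{eq:frob}
\sum P_{ij}^2\le LK .
\end{align}
For $z=(i,j)$, let $P^z$ be the doubly stochastic scaling after deletion of row $i$ and column $j$, padded with zeros.

\begin{lemma}\label{lem:delete}
There are $N_1\le L$ and, for each covered edge $z=(i,j)$, a matrix $\theta^z$ and a number $d_z\in[0,1]$ with the following properties.
\begin{itemize}
\item[(a)] $|\theta^z|_1\le L$ and $|P-P^z-\theta^z|_1\le Ld_z$. The sum of $P_zd_z$ over the covered edges with row in any one block is at most $L$.
\item[(b)] Outside the covered edges whose row is within $N_1$ blocks of $i$, each of $\theta^z$ and $P-P^z$ has absolute mass at most $n^{-4}$.
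\item[(c)] $\theta^z(h)=h_z$ for additive $h$. For each matrix $a$ with entries in $[-1,1]$, there is $\bar a$ such that $a-\bar a$ is additive, $\bar a_z=a_z-\theta^z(a)$, $|P(\bar a)|\le1$ and $P(\bar a^2)\le P(a^2)+1$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Part 1: A path of scalings.} The case $m=1$ is trivial. We first perturb the margins, as is done to avoid degeneracy in transportation problems. Give every row the sum $1+\eta$, the last column the sum $1+m\eta$, and every other column the sum $1$. Subtract $1-w$ from the sums of row $i$ and column $j$, and let $Q=Q^w$ be the resulting scaling. We consider $w=1$ and $2n\eta\le w\le1-2n\eta$.

For a set of $m_1$ rows and $m_2$ columns, the row total minus the column total is
\[
m_1-m_2+\eta\big(m_1-m1_{\{\text{last column included}\}}\big)+\iota(1-w),\qquad\iota\in\{-1,0,1\}.
\]
Unless the set is empty or contains all rows and columns, this is at least $\eta$ in absolute value. Hence every cut has $Q$-mass at least $\eta$.

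Suppose that $(k,l)$ is not short, say $k<l$ and $(t_h-t_k)(y_l-y_h)>\ell$. The corner $\{k'\ge h,\,l'\le h\}$ has mass at least $w-n\eta\ge\eta$. Summing \eqref{eq:swap} over this corner gives $Q_{kl}\le4e^{-\ell}/\eta\le\eta^3$. The case $k>l$ is the same. By \eqref{eq:crude}, each of $|P-Q^1|_1$, $|P-Q^{1-2n\eta}|_1$ and $|P^z-Q^{2n\eta}|_1$ is at most $6n^2\eta$. In particular, $P$ and $P^z$ give the uncovered edges mass $O(n^2\eta)$.

Regard $Q$ as the conductances of a bipartite electrical network \citep[Chapter~2]{LP}. Let $\theta=Q\phi$, with $\phi_{kl}=V_k-V_l'$, be the unit current from row $i$ to column $j$. Differentiating the margins shows that $dQ^w/dw=\theta$. We use three standard facts.
\begin{itemize}
\item The matrix $\phi$ minimizes the energy $Q(\phi^2)$ among additive matrices with the same value at $z$.
\item The current across a level set of the potential is one-directional and at most one.
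\item $\max|\phi|=\phi_z=Q(\phi^2)$, the effective resistance.
\end{itemize}
The edges of conductance at least $\eta/n^2$ form a connected graph, so the resistance is at most $2n^3/\eta$. The current on the uncovered edges is therefore at most $2n^5\eta^2$.

\textbf{Part 2: The current in a cell is bounded.} On a cell, $M\alpha\otimes\gamma\le Q\le eM\alpha\otimes\gamma$ for some $M>0$ and probability vectors $\alpha$ and $\gamma$. Let $V$ and $V'$ be the potentials of independent draws from $\alpha$ and $\gamma$, with medians $v$ and $v'$. The edges with $V>v'\ge V'$ cross one level set, so $ME(V-v')_+\le2$. The three symmetric bounds give $ME|V-v'|\le4$ and $ME|V'-v|\le4$. Since $|v-v'|\le2E|V-v'|$, we get $ME|V-V'|\le16$. The absolute current in the cell is at most $16e$.

\textbf{Part 3: The current is local.} We use the hole-filling device of \citet{Widman}. Group the blocks into \emph{zones} of $N_0$ consecutive blocks, so that covered edges join equal or adjacent zones. Let $n_b$ be the number of ranks in zone $b$, and let $b_0$ be the zone of $i$. Let $\CE_b$ be the energy of the edges with an end beyond zone $b$. Call a nonempty zone $b$ \emph{regular} if $n_{b'}\le2n_b$ whenever $|b'-b|\le2$. Moving repeatedly to a zone that violates this condition shows that every zone is within $2\log_2n$ of a regular one.

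Let $b\ge b_0+3$ be regular, and let $\mathcal S$ be the set of edges with both ends in the zones $b-1,b,b+1$. The rows of zone $b$ show that $Q(\mathcal S)\ge n_b/2$. For $(k',l')\in\mathcal S$, consider the additive matrix
\[
(k,l)\mapsto\phi_{\min(k,k'),\min(l,l')}-\phi_{k'l'}1_{\{k>k'\}}.
\]
It equals $\phi$ on $\{k\le k',l\le l'\}$, which contains $z$, and vanishes on $\{k>k',l>l'\}$. Minimality of $\phi$ gives
\[
\CE_{b+1}\le\sum_{k\le k',\,l>l'}Q_{kl}\phi_{kl'}^2+2\sum_{k>k',\,l\le l'}Q_{kl}\phi_{k'l}^2+2\phi_{k'l'}^2\sum_{k>k',\,l\le l'}Q_{kl}.
\]
Multiply by $Q_{k'l'}$ and sum over $\mathcal S$. In the first two terms, use $Q_{kl}Q_{k'l'}\le Q_{kl'}Q_{k'l}$, and the fact that the rows of the three zones have total mass at most $10n_b$, as do the columns. The last sum is at most $15n_b$, because its covered edges have columns in the zones $b-2,\dots,b+1$. Every value of $\phi$ that occurs belongs to an edge whose larger end is in one of the zones $b-1,b,b+1$. We obtain
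\[
\CE_{b+1}\le120(\CE_{b-2}-\CE_{b+1}).
\]
Thus $\CE_b$ falls by a fixed factor every $O(\log n)$ zones. It starts below $2n^3/\eta$, so $\CE_b\le n^{-12}$ for $b\ge b_0+L$. The same argument applies to the left of $b_0$. By the Cauchy--Schwarz inequality, these distant edges carry a current $O(n^{-11/2})$. The other covered edges lie in at most $L$ cells, so Part~2 gives $|\theta|_1\le L$.

Let $\theta^z$ be the current for $Q^1$. Integrating over $w$ proves (b) and gives $|P-P^z|_1\le L$. The matrix $Q^1$ does not depend on $z$. Let $\bar a$ be the residual of $a$ after projection on the additive matrices in $L^2(Q^1)$. Then $\theta^z(\bar a)=0$, whence $\bar a_z=a_z-\theta^z(a)$. It follows that $|\bar a|\le L$ on covered edges. Also $|\bar a|\le3n$ on all edges, because every unit current is acyclic. As $|P-Q^1|_1\le6n^2\eta$, we obtain (c), and also
\begin{align}\label{eq:orth}
P(\bar ah)=O(n^{-2})\quad\text{for additive $h$ with }\max|h|\le2n^c .
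\end{align}

\textbf{Part 4: The second-order term.} The matrix $P^z-P+\theta^z$ annihilates additive matrices, so its value at $a$ is $(P^z-P)(\bar a)$. To bound its norm, it suffices to bound $P^z(\bar a)$ uniformly in $a$.

Let $P^-$ be $P$ with row $i$ and column $j$ set to zero. Write $P^z=P^-e^\psi$ with $\psi_{kl}=f_k+g_l$. Extend $f$ and $g$ by requiring $f_i=\sum_kP_{kj}f_k$ and $g_j=\sum_lP_{il}g_l$. The lower bound on the entries of $P$ and $P^z$ gives $\max|\psi|\le2n^c$. Put
\[
\Xi=\sum_{k,l}P_{kj}P_{il}|\psi_{kl}|,\qquad H=P^-\{(e^\psi-1)\psi\}.
\]
By the choice of $f_i$ and $g_j$, and by comparing the margins of $P^z$ and $P^-$,
\begin{align}\label{eq:Xi}
\sum_lP_{il}|\psi_{il}|\le\Xi,\qquad\sum_kP_{kj}|\psi_{kj}|\le\Xi,\qquad H=(1-P_z)\psi_z\le\Xi .
\end{align}
Expand
\[
P^z(\bar a)=P^-(\bar a)+P^-(\psi\bar a)+P^-\{(e^\psi-1-\psi)\bar a\}.
\]
Use \eqref{eq:orth} and \eqref{eq:Xi} for the first two terms, and $0\le e^\psi-1-\psi\le(e^\psi-1)\psi$ for the third. Up to errors $O(n^{-2})$, which include all uncovered edges, the first term is $P_z\bar a_z$ and the other two are at most $L\Xi$ in absolute value. Therefore
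\begin{align}\label{eq:second}
|P-P^z-\theta^z|_1\le L(P_z+\Xi)+O(n^{-2}).
\end{align}

Let $\Gamma_{kl}=\sum_{i',j'}P_{kj'}P_{i'j'}P_{i'l}$. Set $\omega_{kl}=P_{kj}P_{il}/\Gamma_{kl}$ if $(k,j)$ and $(i,l)$ are covered, and $\omega_{kl}=0$ otherwise. Let $\delta_z=\max\omega_{kl}$. The weights $\omega_{kl}P_{kj'}P_{i'j'}P_{i'l}$ have total at most one. Their marginals on each of $(k,j')$, $(i',j')$ and $(i',l)$ are at most $\delta_zP$. Since $\psi_{kl}=\psi_{kj'}-\psi_{i'j'}+\psi_{i'l}$, there is a matrix $\tau$ with
\[
\Xi\le P(\tau|\psi|)+O(n^{-2}),\qquad0\le\tau\le3\delta_z,\qquad P(\tau)\le3 .
\]
Suppose that $\delta_z\le1/24$. By \eqref{eq:Xi}, row $i$ and column $j$ contribute at most $\Xi/4$ to $P(\tau|\psi|)$. On the other edges use the inequality $\tau|\psi|\le(e^\psi-1)\psi/4+2\tau^2$, which is valid for $0\le\tau\le1/8$. This gives $\Xi\le\Xi/2+18\delta_z+O(n^{-2})$. In view of \eqref{eq:second}, we may take $d_z=\min(1,\delta_z+P_z+1/n)$. If $\delta_z>1/24$, the same choice works by Part~3.

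It remains to sum $P_z\delta_z$. On each cell $\mathcal C$ let $\alpha^{\mathcal C}\otimes\gamma^{\mathcal C}\le P\le e\,\alpha^{\mathcal C}\otimes\gamma^{\mathcal C}$, and extend both vectors by zero. If $(k,j)\in\mathcal C$ and $(i,l)\in\mathcal C'$, then
\[
\omega_{kl}\le e^2\alpha^{\mathcal C'}_i\gamma^{\mathcal C}_j\big/P(\alpha^{\mathcal C'}\otimes\gamma^{\mathcal C}).
\]
The right side does not depend on $(k,l)$, and its sum against $P_{ij}$ is $e^2$. For $i$ in a given block, at most $L$ pairs $(\mathcal C,\mathcal C')$ occur. Together with the bound on $\sum P_{ij}^2$ in each cell, this proves (a).
\end{proof}

Call a permutation $\sigma$ \emph{tame} if $(t_i-t_k)(y_{\sigma(i)}-y_{\sigma(k)})\ge-\ell$ for all $i$ and $k$. Every permutation has an edge in each of the corners $\{i\le k\le j\}$ and $\{j\le k\le i\}$. Hence all edges of a tame permutation are short.

\begin{lemma}\label{lem:local}
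Let $\sigma$ be as in Lemma~\ref{lem:perm}. Let $0\le g\le1$ be supported on the covered edges with row in one block $b$. For $u\ge0$,
\[
\pr\Big\{\sigma\text{ is tame},\ \sum_ig_{i\sigma(i)}>4P(g)+L+u\Big\}\le e^{-u}.
\]
\end{lemma}
\begin{proof}
Let $W$ consist of the ranks within $N_1+2N_0+3$ blocks of $b$. Condition on the edges of $\sigma$ outside $W\times W$, and let $P^W$ be the doubly stochastic scaling of the remaining rows and columns. Lemma~\ref{lem:perm} applies conditionally with $P^W$, and $(e^{2g}-1)/2\le4g$. It suffices to show that $P^W(g)\le P(g)+1$ and $\sum(P^W_{ij})^2\le L$ when $\sigma$ is tame.

Delete the conditioned edges one at a time. Tameness is preserved, so each is short in the current problem. Let $W'$ consist of the ranks within $N_1+3$ original blocks of $b$. Both ends of each deleted edge lie on the same side of $W'$. Thus row $k$ and column $k$ keep equal ranks for $k\in W'$, and two original block starts in $W'$ never share a current block. Every deleted row is therefore more than $N_1$ current blocks from the rows of $b$. Lemma~\ref{lem:delete}(b) gives $|P^W(g)-P(g)|\le n^{-3}$.

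Consider a diagonal edge of the final problem, with original ranks $(k,l)$, say $k\le l$. Some remaining edge $(i,j)$ of $\sigma$ has $i\le k$ and $j\ge l$. Since $(i,j)$ is short, so is $(k,l)$. All diagonal edges thus lie in the at most $L$ original cells that meet $W\times W$. No cell contains the diagonal edges of two block starts. The final problem therefore has at most $L$ blocks, and \eqref{eq:frob} applies.
\end{proof}

\subsection*{The moment inequality}
\begin{proof}[Proof of Proposition~\ref{prop:moment}]
We may assume $\rho<1$ and $|a|\le1$, and in (b) also $|u|,|v|\le1$ and $p=2$.

\textbf{Part 1: Conditioning.} Condition on the covariates and on a uniformly shuffled list of the responses, and sort the values $T_i$ and $Y_j$. By \eqref{eq:model}, the permutation $\sigma$ that restores the observed pairs has the law in Lemma~\ref{lem:perm}, with $P=P(\beta_0)$. Swapping two responses in the joint density shows that $\pr\{(T_1-T_2)(Y_1-Y_2)<-\ell\}\le e^{-\ell}$. Together with Markov's inequality, this shows that, for $c$ large, \eqref{eq:range} holds and $\sigma$ is tame outside an event of probability $O(n^{-4p})$. Since $|F_n(a)|\le2n$, events of this probability contribute $O(1)$ to all the moments below.

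Let $w=n^{2/(2+\kappa)}$. The ranks with $|t_k|\le\|T\|_rw^{1/r}$ and $|y_k|\le\|Y\|_sw^{1/s}$ form an interval. The increments of $t$ and $y$ between consecutive block starts have product greater than one. By the Cauchy--Schwarz inequality, the interval contains at most $1+Cw^{\kappa/2}$ block starts. The number of other ranks is at most the sum of two binomial variables with means at most $n/w$. Hence
\begin{align}\label{eq:K}
\|K\|_p\le Cn^{\kappa/(2+\kappa)}.
\end{align}

\textbf{Part 2: Leave-one-out differences.} Let $\Delta_i$ be $F_n(a)$ minus the same statistic computed without observation $i$, and let $z_i$ be the edge of that observation. By Lemma~\ref{lem:delete}(c),
\[
\Delta_i=\bar a_{z_i}+R_{z_i},\qquad R_z=(P^z-P+\theta^z)(a),\qquad F_n(a)=\sum_i\bar a_{z_i}-P(\bar a).
\]
Neither $\bar a_z$ nor $R_z$ changes when an additive matrix is subtracted from $a$. Put $a'=a$ in case (a), and $a'_{kl}=u_k(v_l-v_k)$, in sorted indices, in case (b). Let $A_b$ be the maximum of $|a'|$ over the covered edges with row in block $b$, and let $A=1+\sum_bA_b$. Then $A\le1+K$ in case (a). In case (b), monotonicity of $v$ gives $A\le L$.

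Let $A_b^*=n^{-4}+\max_{|b'-b|\le N_1}A_{b'}$, so that $\sum_bA_b^*\le LA$. For covered $z$ with row in block $b$, Lemma~\ref{lem:delete} gives
\[
|\bar a_z|\le LA_b^*,\qquad|R_z|\le LA_b^*d_z+4n^{-4}.
\]
In each block, apply Lemma~\ref{lem:local} to $d$ and to $\bar a^2/(LA_b^*)^2$, with a deviation term of order $\log n$. Outside an event of probability $O(n^{-4p})$, we obtain
\begin{align}\label{eq:jack}
\Big|\sum_i\Delta_i-F_n(a)\Big|\le LA,\qquad\sum_i\Delta_i^2\le8P(a^2)+LA .
\end{align}

\textbf{Part 3: Fluctuation.} Let $E_i$ denote conditional expectation given the first $i$ observations. The martingale differences of $F_n(a)$ are $E_i\Delta_i-E_{i-1}\Delta_i$. Stein's inequality states that $\|\{\sum(E_i\Delta_i)^2\}^{1/2}\|_p\le C_p\|(\sum\Delta_i^2)^{1/2}\|_p$ for any filtration and $1<p<\infty$ \citep[Chapter~IV]{Stein}. With Burkholder's inequality and \eqref{eq:jack}, it gives
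\[
\|F_n(a)-EF_n(a)\|_p\le C\|P(a^2)+LA\|_{p/2}^{1/2}.
\]
In case (a), Lemma~\ref{lem:perm} with $g=-a^2$ and \eqref{eq:frob} give $P(a^2)\le3n\ep_n(a^2)+LK$, outside an event of probability $O(n^{-4p})$. Also $\|n\ep_n(a^2)\|_{p/2}\le C\{n\pi(a^2)+1\}$ by Rosenthal's inequality. In case (b), two applications of H\"older's inequality give $EP(a^2)\le n\|u(X)\|_r^2\|v(Y)\|_s^2$. With \eqref{eq:K}, these prove the stated bounds for $F_n(a)-EF_n(a)$.

\textbf{Part 4: Bias.} Let $B_n=EF_n(a)$, so that $E\sum_i\Delta_i=n(B_n-B_{n-1})$. The first inequality in \eqref{eq:jack} gives $|(n-1)B_n-nB_{n-1}|\le Cn^\rho$ in both cases. That is,
\[
|B_n/n-B_{n-1}/(n-1)|\le Cn^{\rho-2}.
\]
For $0<\delta<1$, Lemma~\ref{lem:perm} with $g=\pm\delta a$ and Jensen's inequality give $|B_n|\le C\delta n+L\,EK/\delta$. Hence $B_n/n\to0$ by \eqref{eq:K}. Summing the last display from $n+1$ to infinity yields $|B_n|\le Cn^\rho$.
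\end{proof}

\begin{lemma}\label{lem:grid}
Let $q=1$ and $\beta_0\ne0$. There is $L=C(\log n)^C$ such that \eqref{eq:grid} holds and $\max_i|\lambda(T_i,Y_i)|\le L$ with probability tending to one.
\end{lemma}
\begin{proof}
Use sorted indices, and write $\lambda_{kl}=\lambda(t_k,y_l)$. We have $Ee^{\lambda(T_1,Y_2)}=1$, and Lemma~\ref{lem:tails} controls the observed pairs. So for $c$ large, with probability tending to one, \eqref{eq:range} holds, all $\lambda_{kl}\le\ell$, and $\lambda\ge-\ell$ at the observed edges.

Given $k$, take observed edges $(i,j)$ and $(i',j')$ with $i\le k\le j$ and $j'\le k\le i'$. Then $\lambda_{ij'}+\lambda_{i'j}\ge\lambda_{ij}+\lambda_{i'j'}\ge-2\ell$, so all four values are at least $-3\ell$. Concavity in each argument gives $\lambda_{kk}\ge-3\ell$. Since $\lambda-ty$ is additive, all $|\lambda_{kl}|\le7\ell+n^c$.

Call the gap after rank $k$ \emph{wide} if $(t_{k+1}-t_k)(y_{k+1}-y_k)>\ell$. Let $(i,j)$ be a short edge that crosses no wide gap, say with $i<j$. Join $i$ to $j$ by at most $L$ steps $k<k'$, each within a block or between adjacent ranks. For each step,
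\[
\lambda_{ik'}-\lambda_{ik}=\lambda_{k'k'}-\lambda_{k'k}-(t_{k'}-t_k)(y_{k'}-y_k)-(t_k-t_i)(y_{k'}-y_k)\ge-6\ell .
\]
Hence $|\lambda_{ij}|\le L$. The case $i>j$ is symmetric.

If $\beta/\beta_0\ge1/2$, the analogue of \eqref{eq:swap} for $P(\beta)$ shows that an edge that is not short has mass at most $e^{-\ell/2}$. The analogue of \eqref{eq:gap} shows that the edges crossing wide gaps have total mass at most $2n^2e^{-\ell/4}$. The left side of \eqref{eq:grid} is thus at most $3n\eta^5(7\ell+n^c)^4=o(n^{-1})$.
\end{proof}

\end{document}
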